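# A Short Proof of Generalization Bounds for Maximum Margin Channel Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected error probability of the maximum margin channel decoder of Tsvieli and Weinberger is revisited. Their main theorem consists of two bounds, one relative to the empirical hinge loss and one relative to the best hinge loss in the class. Both are derived here from a single inequality for linear predictors, which is proved in a few lines and applied to one pair of codewords at a time. No stability analysis, matrix sub-gradients or truncation of the noise are needed, a finite second moment suffices, and a logarithmic factor is saved. The second bound is recovered exactly as stated. The first is recovered as stated once the sample size exceeds a codebook-dependent threshold, and for all $n\ge2$ after one constant is corrected. A counterexample shows that it is false without such a qualification. The argument is also applied to the non-linear channel.

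**Index Terms:** decoder learning, generalization error bounds, hinge loss, offset Rademacher complexity, regularized loss minimization.

## I. Introduction

A receiver that does not know the noise distribution may learn its decoding metric from noise samples. Tsvieli and Weinberger [1] proposed to do so by a regularized loss minimization (RLM) rule that favors a large margin between codewords. Their main theorem [1, Th. 5] bounds the expected error probability of the resulting decoder. In this paper, we give a short and self-contained proof of these bounds. We first recall the original argument, and then describe its replacement.

### A. Generalization by Stability

The proof in [1] shows that the learned matrix changes little when one sample is replaced. It computes a strong convexity constant through a singular value decomposition, and a Lipschitz constant through derivatives with respect to symmetric matrices. It then invokes a stability theorem [2, Cor. 13.6]. Its Lipschitz constant involves the largest noise sample, and so a truncation argument and fourth moment estimates follow.

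### B. Generalization by Codeword Pairs

For a fixed pair of codewords with difference $\delta$, a precision matrix $S$ acts only through the vector $S\delta$, which is an ordinary linear predictor. However such a predictor is learned, its expected generalization gap is controlled by its mean squared distance from any fixed vector. Measuring this distance from the origin gives one of the two bounds. Measuring it from the population solution gives the other.

### C. Contributions

In Sec. II, we define the learning rule and recall the bounds stated in [1]. In Sec. III, we state our bounds (Theorem 1) and deduce those of [1] (Corollary 2). One of the latter needs a qualification, because its proof uses an invalid eigenvalue inequality. We show that the statement itself is affected (Proposition 3). We then treat the non-linear channel (Theorem 4), and conclude in Sec. IV. The proofs appear in the appendixes, and the entire proof of the main result is Appendix A-A.

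### D. Other Related Work

Uniform bounds for learned decoders were obtained in [3]. The tools we use are known. Subtracting a quadratic term from an empirical process is the offset method of Liang, Rakhlin and Sridharan [4]; see also [5] and [6, Ch. 6]. Our Lemma 5 is an inequality of this kind, and we claim no novelty for it. Its proof merges symmetrization with the coordinate-wise proof [7] of the contraction principle [8].

Centering at the origin yields the classical bound for linear classes [9]. Centering at the population solution, to obtain a $1/(\lambda n)$ rate without stability, is the idea of Sridharan, Shalev-Shwartz and Srebro [10]. Their work, which uses localized Rademacher complexities, is the closest to ours in method. Our contribution is the pairwise reduction that yields both decoder bounds from one inequality, together with the counterexample.

## II. Problem Formulation

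### A. Notation Conventions

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, $\mathbb S_+$ for the positive semidefinite cone, and $\phi(t)\triangleq\max\{0,1-t\}$. Logarithms are natural. The codebook consists of distinct vectors $x_1,\dots,x_m\in\mathbb R^d$, with $r_x\triangleq\max_p\|x_p\|$ and $\delta_{pq}\triangleq x_p-x_q$. The average over the $m(m-1)$ ordered pairs $p\ne q$ is denoted by $\operatorname{avg}$. An unordered pair is also denoted by a single index $j$.

### B. The Additive Noise Channel RLM

A uniformly chosen codeword $x_p$ is received as $Y=x_p+Z$, where $Z\sim\mu$ is independent of the input. The decoder $S\in\mathbb S_+$ minimizes $(Y-x_q)^TS(Y-x_q)$ over $q$. As in [1], its error probability $\boldsymbol p_\mu(S)$ is the probability that some $q$ has a strictly smaller metric than $p$.

The learner observes independent samples $\boldsymbol D=(Z_1,\dots,Z_n)$ from $\mu$. As in the proofs of [1], any scaling of the training signal is absorbed into the codebook. The hinge loss of [1] is
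$$
\ell(S,z)\triangleq\operatorname{avg}\,\phi\big((z+\tfrac12\delta_{pq})^TS\delta_{pq}\big),\tag{1}
$$
and we let $L_{\boldsymbol D}(S)\triangleq\frac1n\sum_i\ell(S,Z_i)$ and $L_\mu(S)\triangleq\mathbb E\,\ell(S,Z)$. We call the argument of $\phi$ in (1) the *margin* of $(p,q)$ under $z$. It equals half the metric of $q$ minus half the metric of $p$. An error thus requires a negative margin, and the union bound gives
$$
\boldsymbol p_\mu(S)\le(m-1)L_\mu(S).\tag{2}
$$

Let $P_1,\dots,P_{d+1}$ partition the unordered pairs, and let $\eta_1,\dots,\eta_{d+1}>0$ sum to $1$. For $\lambda>0$, the RLM rule is
$$
\hat S\triangleq\arg\min_{S\in\mathcal S}\;L_{\boldsymbol D}(S)+\lambda R(S),\qquad R(S)\triangleq\sum_{k=1}^{d+1}\eta_k\max_{j\in P_k}\|S\delta_j\|^2.\tag{3}
$$
Here $\mathcal S$ is either $\mathbb S_+$ or $\mathcal S_B\triangleq\{S\in\mathbb S_+:\max_j\|S\delta_j\|\le B\}$, with $B>0$. The partition is assumed to be *proper*, meaning that any choice of one difference from each block spans $\mathbb R^d$. Equivalently,
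$$
\gamma\triangleq\min_{j_1\in P_1,\dots,j_{d+1}\in P_{d+1}}\lambda_{\min}\Big(\sum_k\eta_k\delta_{j_k}\delta_{j_k}^T\Big)>0.\tag{4}
$$

### C. The Bounds Stated in [1]

The noise is called sub-Gaussian if $\mathbb P[\|Z\|\ge t]\le2e^{-t^2/(2\sigma_Z^2)}$ for all $t\ge0$. Let
$$
\zeta\triangleq32r_x^2\sqrt{6(128r_x^2\sigma_Z^2+1024\sigma_Z^4+r_x^4)},\qquad
\gamma_0\triangleq\min_k\eta_k\cdot\min_j\|\delta_j\|^2,\qquad
\varepsilon_n\triangleq\frac{\zeta\log n}{\gamma_0n}.
$$
For sub-Gaussian noise, [1, Th. 5] asserts that if $\mathcal S=\mathbb S_+$, then
$$
\mathbb E\,\boldsymbol p_\mu(\hat S)\le(m-1)\Big[\mathbb E L_{\boldsymbol D}(\hat S)+\frac{\varepsilon_n}{\lambda}\Big],\tag{5}
$$
and that if $\mathcal S=\mathcal S_B$ and $\lambda=\sqrt{\varepsilon_n}/B$, then
$$
\mathbb E\,\boldsymbol p_\mu(\hat S)\le(m-1)\Big[\min_{S\in\mathcal S_B}L_\mu(S)+2B\sqrt{\varepsilon_n}\Big].\tag{6}
$$
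It is implicit that $n\ge2$, since the prescribed $\lambda$ must be positive.

## III. Generalization Error Bounds

In this section, we state our bounds and relate them to (5) and (6).

**Theorem 1.** *Assume that $v\triangleq\mathbb E\|Z\|^2+r_x^2$ is finite, and let $n\ge1$ and $\lambda>0$. If $\mathcal S=\mathbb S_+$, then*
$$
\mathbb E\,\boldsymbol p_\mu(\hat S)\le(m-1)\Big[\mathbb E L_{\boldsymbol D}(\hat S)+\frac{8r_x^2v}{\lambda\gamma n}\Big].\tag{7}
$$
*If $\mathcal S=\mathcal S_B$, then*
$$
\mathbb E\,\boldsymbol p_\mu(\hat S)\le(m-1)\Big[\min_{S\in\mathcal S_B}L_\mu(S)+\lambda B^2+2B\sqrt{\frac vn}\Big].\tag{8}
$$

*Proof outline:* For any fixed $S_0$ and $\beta>0$, the expected gap between $L_\mu(\hat S)$ and $L_{\boldsymbol D}(\hat S)$ is at most $\beta\,\mathbb E\operatorname{avg}\|(\hat S-S_0)\delta_{pq}\|^2+v/(\beta n)$. For $S_0=0$, the first term is at most $\beta B^2$, which gives (8). For the population solution and a suitable $\beta$, it is at most half of the gap itself, which gives (7).

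**Corollary 2.** *Let the noise be sub-Gaussian and let $n\ge2$. Then:*

1. *The bound (6) holds as stated.*
2. *The bound (5) holds with $\gamma$ in place of $\gamma_0$.*
3. *The bound (5) holds as stated whenever $9\gamma\log n\ge\gamma_0$.*

*The constant in (5):* The strong convexity lemma of [1, App. B-A] arrives at the constant $\gamma$, and its last step asserts that $\gamma\ge\gamma_0$. This fails when the chosen differences are nearly parallel. Item 3 covers every $n\ge2$ whenever that step is valid. It also covers all large $n$ for any fixed codebook, proper partition and weights. The next result shows that the unqualified statement admits no proof.

**Proposition 3.** *There are a bounded noise distribution on $\mathbb R^2$ and a value $\lambda>0$ with the following property. For every sufficiently large odd $n$, there are a codebook, a proper partition and weights, with $m=4$, $r_x=12$ and $\gamma_0\ge16/3$, for which the rule (3) over $\mathbb S_+$ satisfies*
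$$
\mathbb E\,\boldsymbol p_\mu(\hat S)\ge(m-1)\,\mathbb E L_{\boldsymbol D}(\hat S)+\frac1{11\sqrt n}.
$$
*Since $\varepsilon_n/\lambda=O(\log(n)/n)$ in these examples, (5) is false in general.*

*Comparison to [1]:* Theorem 1 replaces the sub-Gaussian assumption by a second moment and removes the factor $\log n$. Its proof needs no Lipschitz constant in the matrix $S$, no stability theorem and no truncation. Refined stability arguments can also avoid a uniform Lipschitz constant (e.g., [11]). However, they retain the strong convexity constant $\gamma$, and so do not give (6). By contrast, the proof of (8) uses only that $0\le R\le B^2$ on $\mathcal S_B$.

The same proof applies to the companion result [1, Th. 6]. There, $Y=f(x_J)+W$, where $J$ is uniform and independent of $W$, and the learner observes $n$ independent copies of $(J,Y)$. Let $R_x\triangleq\max_p\|f(x_p)\|$. The parameter is a pair of matrices, with $K$ symmetric and $H^TH\preceq K$, and we write
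$$
S\triangleq\begin{pmatrix}H\\K\end{pmatrix},\qquad
b_q\triangleq\begin{pmatrix}Y\\-\frac12(x_J+x_q)\end{pmatrix},\qquad
\ell(S,J,Y)\triangleq\frac1{m-1}\sum_{q\ne J}\phi(b_q^TS\delta_{Jq}).
$$
The regularizer is $R(H)+R(K)$. The constrained rule also imposes $\|H\delta_j\|\le B_H$ and $\|K\delta_j\|\le B_K$ for all $j$, and $B\triangleq B_H+B_K$. As in the proof in [1, App. B-B], $\boldsymbol p_\mu$ refers to the decoder with metric $x_q^TKx_q-2Y^THx_q$. No claim is made for the decoder that discards $K$.

**Theorem 4.** *For the non-linear channel, let $v\triangleq r_x^2+2R_x^2+2\,\mathbb E\|W\|^2<\infty$. Then (7) holds, and the constrained rule satisfies (8) with $dv$ in place of $v$. If, in addition, $W$ is sub-Gaussian, $n\ge2$ and $\zeta\triangleq24r_x^2\sqrt{25r_x^4+16R_x^4+64\sigma_W^4}$, then (6) holds as stated, and (5) holds with $\gamma$ in place of $\gamma_0$.*

## IV. Summary and Future Research

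We derived both expected error bounds for the maximum margin decoder from one inequality with two choices of center. The conditioning of the partition affects the $1/(\lambda n)$ bound, but not the $1/\sqrt n$ bound. It would therefore be useful to find efficient ways of choosing a partition and weights with large $\gamma$. For the non-linear channel, the effect of replacing the learned $K$ by $H^TH$ remains to be analyzed.

## Appendix A: Proofs of the Generalization Error Bounds

### A. Proof of Theorem 1 and Corollary 2

We need one lemma.

**Lemma 5.** *Let $a,a_1,\dots,a_n$ be i.i.d. random vectors with $\mathbb E\|a\|^2<\infty$, and let $\psi(w)\triangleq\mathbb E\,\phi(a^Tw)$. For any $\beta>0$ and any fixed $w_0$,*
$$
\mathbb E\max_w\Big\{\psi(w)-\frac1n\sum_{i=1}^n\phi(a_i^Tw)-\beta\|w-w_0\|^2\Big\}\le\frac{\mathbb E\|a\|^2}{\beta n}.\tag{9}
$$

*Proof:* Let $\xi,\xi_1,\dots,\xi_n$ be uniform signs, independent of each other and of the vectors. Let $g(w)$ be any fixed Lipschitz function minus $n\beta\|w-w_0\|^2$. Let $U$ be the lexicographically first maximizer of $g(w)+\psi(w)-\phi(a^Tw)$. The quadratic term ensures that $U$ exists and that $\|U\|=O(1+\|a\|)$, so the expectations below are finite.

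Let $U'$ be a copy of $U$ that is independent of $a$. Then $\mathbb E g(U)=\mathbb E g(U')$ and $\mathbb E\psi(U)=\mathbb E\phi(a^TU')$. Since $\phi$ is $1$-Lipschitz,
$$
\begin{aligned}
\mathbb E\max_w\{g(w)+\psi(w)-\phi(a^Tw)\}
&=\mathbb E\Big[\frac{g(U)+g(U')}2+\phi(a^TU')-\phi(a^TU)\Big]\\
&\le\mathbb E\Big[\frac{g(U)+g(U')}2+|a^TU-a^TU'|\Big]\\
&\le\mathbb E\max_w\{g(w)+2\xi a^Tw\}.
\end{aligned}\tag{10}
$$
For the last step, take $w$ to be whichever of $U,U'$ has the larger value of $a^Tw$ when $\xi=1$, and the other one when $\xi=-1$.

Multiply the left side of (9) by $n$, and apply (10) for $i=1,\dots,n$ in turn, conditioning on the variables with other indices. Each application replaces $\psi(w)-\phi(a_i^Tw)$ by $2\xi_ia_i^Tw$. With $\bar a\triangleq\frac1n\sum_i\xi_ia_i$, the left side of (9) is therefore at most
$$
\mathbb E\max_w\{2\bar a^Tw-\beta\|w-w_0\|^2\}=\mathbb E\Big[2\bar a^Tw_0+\frac{\|\bar a\|^2}{\beta}\Big]=\frac{\mathbb E\|a\|^2}{\beta n}.\qquad\blacksquare
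$$

*Proof of Theorem 1:* Let
$$
F_{\boldsymbol D}\triangleq L_{\boldsymbol D}+\lambda R,\qquad F_\mu\triangleq L_\mu+\lambda R,\qquad\Delta\triangleq\mathbb E[L_\mu(\hat S)-L_{\boldsymbol D}(\hat S)].
$$
The gap $\Delta$ is finite, because $\lambda R(\hat S)\le F_{\boldsymbol D}(0)=1$. By (2), it suffices to bound $\mathbb EL_\mu(\hat S)=\mathbb EL_{\boldsymbol D}(\hat S)+\Delta$.

*Step 1 – one pair at a time:* Fix a matrix $S_0$. Apply Lemma 5 with $a_i=Z_i+\frac12\delta_{pq}$ and $w_0=S_0\delta_{pq}$, substitute $w=\hat S\delta_{pq}$, and average over the pairs. Since $\operatorname{avg}\delta_{pq}=0$ and $\|\delta_{pq}\|\le2r_x$, we have $\operatorname{avg}\mathbb E\|Z+\frac12\delta_{pq}\|^2\le v$. Hence
$$
\Delta\le\beta\,\mathbb E\operatorname{avg}\|(\hat S-S_0)\delta_{pq}\|^2+\frac v{\beta n},\tag{11}
$$
and in particular
$$
\Delta\le4r_x^2\beta\,\mathbb E\|\hat S-S_0\|_F^2+\frac v{\beta n}.\tag{12}
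$$

*Step 2 – centering at the origin:* Let $\mathcal S=\mathcal S_B$. Taking $S_0=0$ and $\beta=\sqrt{v/n}/B$ in (11) gives $\Delta\le2B\sqrt{v/n}$. For any fixed $S\in\mathcal S_B$, the optimality of $\hat S$ gives
$$
\mathbb EL_{\boldsymbol D}(\hat S)\le\mathbb EF_{\boldsymbol D}(S)\le L_\mu(S)+\lambda B^2.
$$
This proves (8).

*Step 3 – centering at the population solution:* Let $\mathcal S=\mathbb S_+$. By (4),
$$
R(S)-\gamma\|S\|_F^2=\max_{j_1\in P_1,\dots,j_{d+1}\in P_{d+1}}\operatorname{Tr}\Big[S\Big(\sum_k\eta_k\delta_{j_k}\delta_{j_k}^T-\gamma I\Big)S^T\Big]
$$
is a maximum of convex quadratics. Thus $F_\mu$ and $F_{\boldsymbol D}$ are $2\lambda\gamma$-strongly convex. Each therefore exceeds its minimum over the convex set $\mathcal S$ by at least $\lambda\gamma$ times the squared distance from its minimizer. With $S_0$ the minimizer of $F_\mu$, this reads
$$
F_\mu(\hat S)-F_\mu(S_0)\ge\lambda\gamma\|\hat S-S_0\|_F^2,\qquad
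F_{\boldsymbol D}(S_0)-F_{\boldsymbol D}(\hat S)\ge\lambda\gamma\|\hat S-S_0\|_F^2.
$$
Add the two inequalities and take expectations. The regularizers cancel and $\mathbb EL_{\boldsymbol D}(S_0)=L_\mu(S_0)$, so $\Delta\ge2\lambda\gamma\,\mathbb E\|\hat S-S_0\|_F^2$. Now (12) with $\beta=\lambda\gamma/(4r_x^2)$ yields
$$
\Delta\le\frac\Delta2+\frac{4r_x^2v}{\lambda\gamma n},
$$
which proves (7). $\blacksquare$

*Proof of Corollary 2:* Integrating the tail bound gives $\mathbb E\|Z\|^2\le4\sigma_Z^2$, and so $\zeta\ge32\sqrt6\,r_x^2(r_x^2+4\sigma_Z^2)\ge72r_x^2v$. The last term in the brackets of (7) is then at most $\zeta/(9\lambda\gamma n)$, which gives items 2 and 3. Since $\gamma_0\le4r_x^2$, we also have $\varepsilon_n\ge4v/n$. For $\lambda=\sqrt{\varepsilon_n}/B$, each of the last two terms in the brackets of (8) is thus at most $B\sqrt{\varepsilon_n}$, which gives item 1. $\blacksquare$

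### B. Proof of Theorem 4

The union bound (2) is unchanged. The feasible sets contain $0$ and are closed and convex, since $H^TH\preceq K$ means that $\|Hx\|^2\le x^TKx$ for all $x$. The regularizer $R(H)+R(K)$ is $2\gamma$-strongly convex by the identity in Step 3. On the constrained set, both the regularizer and every $\|S\delta_j\|^2$ are at most $B^2$. Thus only Step 1 needs to be adapted.

Write the loss as an average over $k\in\{1,\dots,m-1\}$, with $q=J+k$ modulo $m$. For a fixed positive definite $M$, the margin $b_q^TS\delta_{Jq}$ is the Frobenius inner product of $a=b_q(M^{-1}\delta_{Jq})^T$ and $w=SM$. Apply Lemma 5 for each $k$ and average. Since $\mathbb E[\|b_q\|^2\mid J]\le v$,
$$
\Delta\le\beta\,\mathbb E\|(\hat S-S_0)M\|_F^2+\frac v{\beta n}\operatorname{avg}\|M^{-1}\delta_{pq}\|^2.
$$
The choice $M=2r_xI$ gives (12). The choice $M=(\operatorname{avg}\delta_{pq}\delta_{pq}^T)^{1/2}$ gives (11) with $dv$ in place of $v$. Steps 2 and 3 now prove the first assertion.

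For sub-Gaussian noise, $\zeta\ge8\sqrt3\,r_x^2(5r_x^2+4R_x^2+8\sigma_W^2)\ge13r_x^2v$. Hence $\zeta\log n\ge8r_x^2v$, and (7) implies (5) with $\gamma$ in place of $\gamma_0$. The differences span $\mathbb R^d$, so $m\ge d+1$ and
$$
\gamma_0\le\frac{\operatorname{avg}\|\delta_{pq}\|^2}{d+1}\le\frac{2mr_x^2}{(m-1)(d+1)}\le\frac{2r_x^2}d.
$$
Therefore $\varepsilon_n\ge4dv/n$, and (6) follows as in Corollary 2. $\blacksquare$

## Appendix B: Proof of Proposition 3

This appendix is not used in the proofs above. In the example, the regularizer is almost flat in one direction, and the learned matrix moves along it according to which of two noise values is sampled more often.

Let $Z$ be uniform on $z=(-\frac74,-3)$ and $z'=(\frac74,-5)$, so that $\sigma_Z=6$ is admissible. For $c\triangleq\sqrt{1-1/n}$ and $\tau\in[0,1]$, take
$$
x_1=(0,0),\qquad x_2=(8,\tau),\qquad x_3=(12,0),\qquad x_4=(c,8).
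$$
Let $P_1$ consist of the pair $\{1,2\}$, $P_2$ of the pair $\{2,3\}$, and $P_3$ of the remaining pairs. Set $\eta_k=\frac13$ and $\lambda=1/1792$. Then $r_x=12$, $\gamma_0\ge16/3$, and the partition is proper when $\tau>0$. Let $\theta$ be the fraction of samples equal to $z$, and let $\theta_*\triangleq\min\{\theta,1-\theta\}$. Since $n$ is odd, $\theta_*<\frac12$.

*Step 1 – a lower bound on the objective for $\tau=0$:* Write $S=\begin{pmatrix}s&u\\u&t\end{pmatrix}$. Let $h$ be the margin of $(3,2)$ under $z$, and $h'$ the margin of $(2,3)$ under $z'$. Let $g$ and $g'$ be the margins of $(4,1)$ under $z$ and $z'$. Then
$$
\begin{aligned}
h&=s-12u,&\qquad g&=(\tfrac c2-\tfrac74)(cs+8u)+cu+8t,\\
h'&=s+20u,&\qquad g+g'&=c^2s+8cu.
\end{aligned}
$$
Define $\alpha,\alpha'$ by $\alpha+\alpha'=1-c^2\theta_*$ and $12\alpha-20\alpha'=8c\theta_*$, so that
$$
\alpha h+\alpha'h'+\theta_*(g+g')=s.
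$$
At $(c,\theta_*)=(1,\frac12)$, the solution is $(\alpha,\alpha')=(\frac7{16},\frac1{16})$. Hence there is an absolute constant $\kappa>0$ such that, for large $n$, we have $0<\alpha,\alpha'<\theta_*$ on the event $\mathcal E\triangleq\{|\theta-\frac12|\le\kappa\}$. We work on this event until the last paragraph.

Bounding the maximum over $P_3$ by the term of $\{1,3\}$ gives
$$
12\lambda R(S)\ge4\lambda(64+16+144)(s^2+u^2)=\tfrac12(s^2+u^2).
$$
Keeping only four hinge terms, we obtain
$$
\begin{aligned}
12F_{\boldsymbol D}(S)&\ge\theta[\phi(h)+\phi(g)]+(1-\theta)[\phi(h')+\phi(g')]+\tfrac12(s^2+u^2)\\
&\ge\alpha(1-h)+\alpha'(1-h')+\theta_*(2-g-g')+\tfrac12(s^2+u^2)\\
&=\tfrac12+(1+\tfrac1n)\theta_*+\tfrac12[(s-1)^2+u^2]\\
&\ge\tfrac12+(1+\tfrac1n)\theta_*.
\end{aligned}\tag{13}
$$

*Step 2 – the minimizer for $\tau=0$:* Equality throughout (13) forces $s=1$ and $u=0$. Since $(1-\theta_*)\phi(y)>\theta_*(1-y)$ for $y\ne1$, it also forces the margin of $(4,1)$ under the more frequent noise value to equal $1$. The margin under the other value is then $c^2-1=-1/n$. These conditions determine $t$:
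$$
8t=\tfrac74c\pm(1-\tfrac12c^2),
$$
with the plus sign when $\theta>\frac12$. For large $n$, we have $c\ge0.9$ and $8t\in[1,3]$.

This positive definite matrix does attain equality. Indeed, $h=h'=1$, and all the omitted hinge terms vanish:

- The two other margins between $x_2$ and $x_3$ equal $15$.
- The margins of $(1,4)$ are at least $7\cdot8t-\frac74>1$.
- Every remaining difference has first coordinate of magnitude at least $7$, so its margins are at least $7(\frac72-\frac74)-8t>1$.

Moreover, $\|S\delta_{4q}\|^2\le11.1^2+3^2<144$ for all $q\neq4$, so the maximum over $P_3$ is attained at $\{1,3\}$. The minimizer is therefore unique, satisfies $3L_{\boldsymbol D}(\hat S)=\frac14(1+\frac1n)\theta_*$, and gives $(4,1)$ a negative margin under one noise value.

*Step 3 – a proper partition:* Fix $n$ and let $\tau\downarrow0$. The minimizers remain bounded, because $\lambda R(\hat S)\le1$ bounds $\hat S\delta_{31}$ and $\hat S\delta_{41}$. The objective is jointly continuous in $(S,\tau)$, so they converge to the unique minimizer of Step 2. Since $\theta$ takes finitely many values, a single $\tau>0$ ensures, throughout $\mathcal E$, that the negative margin persists and that $3L_{\boldsymbol D}(\hat S)\le\frac14\theta_*+\frac1n$.

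The negative margin implies $\boldsymbol p_\mu(\hat S)\ge\frac14\cdot\frac12$. Thus, on $\mathcal E$,
$$
\boldsymbol p_\mu(\hat S)-3L_{\boldsymbol D}(\hat S)\ge\tfrac14|\theta-\tfrac12|-\tfrac1n.
$$

Outside $\mathcal E$, the left side is at least $-3$, since $L_{\boldsymbol D}(\hat S)\le F_{\boldsymbol D}(0)=1$. Chebyshev's inequality gives $\mathbb P(\mathcal E^c)=O(1/n)$, and the central limit theorem gives $\liminf_n\sqrt n\,\mathbb E|\theta-\frac12|\ge1/\sqrt{2\pi}$. Consequently,
$$
\mathbb E[\boldsymbol p_\mu(\hat S)-3L_{\boldsymbol D}(\hat S)]\ge\frac{1-o(1)}{4\sqrt{2\pi n}},
$$
which exceeds $1/(11\sqrt n)$ for large $n$. $\blacksquare$
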